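# A square-root law for the horizon in economic model predictive control with average constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Average constraints can make it optimal to share time between several steady-states. In this paper, we ask whether economic model predictive control finds this mode of operation if its prediction horizon $N$ is long. We consider the standard scheme with a fixed terminal region. We assume dissipativity with quadratic growth with respect to finitely many steady-states, smoothness and a controllability condition at these steady-states, and finite-time reachability. We first show that the closed-loop average cost exceeds the optimum over all trajectories satisfying the average constraints by $O(N^{-1/2})$. Second, we show that this exponent is sharp. Without the controllability condition, almost the entire gain over steady-state operation can be lost, however long the horizon. Finally, suppose that $p$ constraints with positive multipliers lead to time-sharing between $p+1$ steady-states in general position, and that the transition costs satisfy a strict triangle inequality. Then the loss lies between $c/N$ and $C(\log N)^{p-1}/N$.

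*Keywords:* Economic model predictive control, Average constraints, Dissipativity, Time-sharing

## 1. Introduction

In economic model predictive control (MPC), the closed loop need not settle at a steady-state, so constraints on long-run averages have to be enforced online. The scheme introduced in [1] and developed in [2] does this with a budget. The predicted output, summed over the horizon, may not exceed what past operation has left over. With suitable terminal conditions, the average constraints then hold and the average cost is at most that of the best feasible steady-state [2, Theorem 1]. Under strict dissipativity with respect to this steady-state, the closed loop converges to it [2, Theorem 2]. Later work added non-averaged performance estimates [3] and constraints on averages over finite windows [4, 5].

Average constraints, however, create their own reason for leaving steady-state operation. A plant which is efficient only at full load, and whose average emissions are limited, should alternate between long periods at full load and long periods at rest. To the best of our knowledge, it is not known whether the scheme of [1, 2] comes close to this behavior, even for long horizons. The available results beyond steady-state operation concern problems without average constraints. They build the optimal regime into the terminal conditions [6, 7], apply several inputs at a time [8], or discount the stage cost [9].

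A first contribution of this paper (Section 3) is to show that the unmodified scheme, with a fixed terminal region, is optimal up to $O(N^{-1/2})$. This holds under dissipativity with respect to a finite set of steady-states, together with regularity and reachability conditions. The controller does not need to know these steady-states.

A second contribution (Section 4) is to show that this result is sharp in two respects. For an on/off plant, the loss is asymptotic to $\sqrt{3/(8N)}$, because the closed loop cycles with a period of order $\sqrt N$. If one input is removed, so that only our controllability condition fails, the closed loop follows the same poor cycle for all $N\ge7$.

Finally (Section 5), we show that in the nondegenerate case the slow rate can only occur if one of the steady-states can be visited at no extra cost on the way to another one or to the terminal region. Otherwise the loss is of order $1/N$ up to logarithms.

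Several ingredients of the proofs are known. Rotated costs are taken from [1, 10]. Prolonging a prediction in its interior is the turnpike argument of [11]. Lemma 2 is a variant, for several steady-states, of the robustness of dissipativity studied in [12]. Section 5 uses the picture of a switched server which clears one buffer at a time [13].

## 2. Preliminaries and problem setup

### 2.1. Notation

Inequalities between vectors are componentwise, and $|z|_\Pi$ is the distance from $z$ to a set $\Pi$. For a bounded sequence $v$, $Av[v]$ is the set of limit points of $\frac1T\sum_{t<T}v(t)$.

The letters $c,C$ denote positive constants which may change from line to line. They depend on the problem data, but not on $N$, on time, on the initial condition or on the choice of minimizers. The same applies to $O(\cdot)$ and to the phrase "for large $N$".

### 2.2. Problem formulation

We consider the system

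$$x(t+1)=f(z(t)),\qquad z(t)=(x(t),u(t))\in\mathbb Z, \tag{1}$$

where $\mathbb X\subset\mathbb R^n$ and $\mathbb Z\subseteq\mathbb X\times\mathbb U$ are compact. The maps $f:\mathbb Z\to\mathbb X$, $\ell:\mathbb Z\to\mathbb R$ (stage cost) and $h:\mathbb Z\to\mathbb R^p$ (output, $p\geq1$) are continuous. The average constraints are $Av[h(z)]\subseteq\mathbb Y:=\{y:y\le0\}$.

A *trajectory* of length $k$ from $x_0$ to $x_k$ is a sequence $\mathbf z=(z_0,\dots,z_{k-1})$ in $\mathbb Z$ with $x_{j+1}=f(z_j)$. For a function $g$ on $\mathbb Z$, we write $g[\mathbf z]:=\sum_jg(z_j)$.

Let $\mathbb X_f\subseteq\mathbb X$ be compact and let $V_f$ be continuous. At time $t$, the controller solves

$$\min\ \ell[\mathbf z]+V_f(x_N)\quad\text{subject to}\quad x_0=x(t),\quad x_N\in\mathbb X_f,\quad h[\mathbf z]\le b(t) \tag{2}$$

over trajectories of length $N$. A minimizer is called a *plan*. It exists whenever (2) is feasible, and any minimizer may be selected. The first input of the plan is applied, and the budget is updated by

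$$b(t+1)=b(t)-h(z(t)). \tag{3}$$

This is the scheme of [2, Section 2.2] with a constant terminal region, $\overline{\mathbb Y}(t)=\{0\}$ and $\mathbb Y_t=\{y:y\le b(t)\}$.

Let $\ell_s$ be the least cost of a steady-state with $h\le0$. Suppose that some admissible feedback keeps $\mathbb X_f$ invariant and satisfies $h\le0$ and $V_f(f)-V_f\le\ell_s-\ell$ on $\mathbb X_f$. Then [2, Theorem 1] gives, from any feasible initial condition,

$$Av[\ell(z)]\subseteq(-\infty,\ell_s]. \tag{4}$$

We use (4) only for comparison.

## 3. Near-optimality for long horizons

### 3.1. Dissipativity with respect to several steady-states

**Assumption 1.** There exist a set $\Pi=\{z^1,\dots,z^q\}\subseteq\mathbb Z$ of steady-states with distinct states $x^i$, weights $\theta_i\ge0$ with sum one, a multiplier $\bar\lambda\ge0$, a bounded function $S:\mathbb X\to\mathbb R$ and $c_0>0$ with the following properties. The vector $\bar h:=\sum_i\theta_ih(z^i)$ satisfies $\bar h\le0$ and $\bar\lambda^T\bar h=0$. With $\ell^*:=\sum_i\theta_i\ell(z^i)$,

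$$L(z):=\ell(z)-\ell^*+\bar\lambda^Th(z)+S(x)-S(f(z))\ge c_0|z|_\Pi^2 \tag{5}$$

for all $z\in\mathbb Z$, and $L=0$ on $\Pi$.

**Assumption 2.** Each $z^i$ is an interior point of $\mathbb Z$. The functions $f,\ell,h$ are $C^2$ near $z^i$, and $S$ is $C^2$ near $x^i$. The linearization at $z^i$ of the augmented system $x^+=f(x,u)$, $y^+=y+h(x,u)$ is controllable.

Some components of $x$ and $u$ may be integer-valued. These are held fixed in Assumption 2 and in all local arguments, which then refer to the remaining components.

**Assumption 3.** There is an integer $\tau\geq1$ with the following property. Let $\mathbb X_0$ be the set of states from which a trajectory of length $\tau$ starts. Every $x^i$ can be reached in $\tau$ steps from every state in $\mathbb X_0$, and $\mathbb X_f$ can be reached in $\tau$ steps from every $x^i$.

**Remark 1.** Summing (5) shows that every infinite trajectory satisfying the average constraints has $Av[\ell(z)]\subseteq[\ell^*,\infty)$. For $q=1$, Assumption 1 is the dissipativity condition of [2] with a quadratic bound in $(x,u)$. Our interest is in the case where no single $z^i$ satisfies both $h(z^i)\le0$ and $\bar\lambda^Th(z^i)=0$. Evaluating (5) at an optimal feasible steady-state then gives $\ell^*<\ell_s$. □

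By smoothness near $\Pi$ and boundedness elsewhere, for all $z\in\mathbb Z$ and all $i$,

$$L(z)\le C|z-z^i|^2,\qquad |h(z)-h(z^i)|\le C|z-z^i|. \tag{6}$$

Fix small disjoint balls $B_i$ of equal radius around the $x^i$. Below, $\delta>0$ is so small that $|z-z^i|\le\delta$ implies $z\in\mathbb Z$ and $x,f(z)\in B_i$. Hence consecutive points of a trajectory which are within $\delta$ of $\Pi$ are within $\delta$ of the same $z^i$.

A *window* is a trajectory of length $\nu:=n+p$. It is *good* if all its points are within $\delta$ of $\Pi$.

**Lemma 1.** *Under Assumptions 1 and 2, the following holds for all sufficiently small $\delta$.*

*(a) Let $\hat z=(\hat x,\hat u)$ be a steady-state within $\delta$ of $z^i$, and let $x,x'$ be within $\delta$ of $x^i$. There is a window from $x$ to $x'$, called a connecting window, whose points are within $C(|x-\hat x|+|x'-\hat x|)$ of $\hat z$.*

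*(b) Each good window $\mathbf z$ has a price $\mu\in\mathbb R^p$ with $|\mu|^2\le CL[\mathbf z]$ and the following property. For $|r|\le\delta$, there is a window $\mathbf z'$ with the same initial and final states such that*

$$h[\mathbf z']=h[\mathbf z]+r,\qquad L[\mathbf z']\le L[\mathbf z]-\mu^Tr+C|r|^2. \tag{7}$$

**Proof:** By controllability, the map $(x_0,u_0,\dots,u_{\nu-1})\mapsto(x_0,x_\nu,h[\mathbf z])$ is a $C^2$ submersion at the constant window at $z^i$. Complete it to a $C^2$ chart $(x,x',y,\xi)$. For (a), take the constant window at $\hat z$ and change its first two coordinates. The bound holds because the inverse chart is Lipschitz.

For (b), note that $L[\mathbf z]$ is a nonnegative $C^2$ function of the coordinates. It vanishes at the constant window at $z^i$, and hence so does its gradient. Let $-\mu$ be its gradient with respect to $y$ at $\mathbf z$. Then $|\mu|\le C\max_k|z_k-z^i|$, and (5) and Taylor's theorem give the claim. □

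Unless stated otherwise, we use (a) with $\hat z=z^i$. The next lemma shows that dissipativity survives a small change of the multiplier.

**Lemma 2.** *Under Assumptions 1 and 2, for all sufficiently small $\delta$ there is $\mu_0>0$ such that the following holds for $|\mu|\le\mu_0$. There are steady-states $z^i_\mu$ with $|z^i_\mu-z^i|\le C|\mu|\le\delta/2$ and a function $S_\mu$ with $|S_\mu|\le C|\mu|$ for which*

$$d_i(\mu):=(L+\mu^Th)(z^i_\mu),\qquad d(\mu):=\min_id_i(\mu),$$

$$L_\mu(z):=L(z)+\mu^Th(z)-d(\mu)+S_\mu(x)-S_\mu(f(z))$$

*satisfy $L_\mu(z)\ge c$ whenever $|z|_\Pi>\delta$, as well as*

$$c|z-z^i_\mu|^2\le L_\mu(z)-\big(d_i(\mu)-d(\mu)\big)\le C|z-z^i_\mu|^2\quad\text{if }|z-z^i|\le\delta, \tag{8}$$

$$d_i(\mu)\le\mu^Th(z^i)-c|\mu|^2, \tag{9}$$

$$0\le L_\mu\le C\quad\text{and}\quad L\le C(L_\mu+|\mu|^2)\quad\text{on }\mathbb Z. \tag{10}$$

**Proof:** At $z^i$, the gradient of $L$ vanishes and its Hessian is positive definite. By the Hautus test at the eigenvalue one, $z\mapsto(x-f(z),h(z))$ is a submersion at $z^i$. Hence the system

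$$\nabla_z\big(L(z)+\mu^Th(z)+\pi^T(x-f(z))\big)=0,\qquad x=f(z)$$

has a nonsingular Jacobian in $(z,\pi)$ at $z=z^i$, $\pi=0$, $\mu=0$. The implicit function theorem gives $C^1$ solutions $z^i_\mu$, $\pi^i_\mu$.

Let $S_\mu(x)=(\pi^i_\mu)^T(x-x^i)$ on $B_i$, and let $S_\mu=0$ elsewhere. For small $\delta$ and $\mu_0$, the Hessian of $L_\mu$ lies between $cI$ and $CI$ on the $\delta$-ball around $z^i$, and $z^i_\mu$ is a critical point. This proves (8). Outside these balls, $L_\mu\ge c_0\delta^2-C|\mu|\ge c$. Together with (6), these bounds give (10).

By the submersion property, for small $r$ there is a steady-state $z$ with $h(z)=h(z^i)+r$ and $|z-z^i|\le C|r|$. By (8) and (6),

$$d_i(\mu)\le(L+\mu^Th)(z)\le\mu^Th(z^i)+\mu^Tr+C|r|^2.$$

The choice $r=-\mu/(2C)$ gives (9). □

From now on, $\delta$ and $\mu_0$ are fixed.

### 3.2. Properties of plans

In this subsection, Assumptions 1–3 hold. Let $F:=V_f+S-\inf_{\mathbb X_f}(V_f+S)$, so that $0\le F\le C$ on $\mathbb X_f$. For a trajectory which is feasible in (2), let $\sigma:=b(t)-h[\mathbf z]\ge0$ be its slack. The rotated objective

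$$L[\mathbf z]+\bar\lambda^T\sigma+F(x_N) \tag{11}$$

differs from the objective in (2) by a term depending only on $x(t)$, $b(t)$ and $N$. Hence plans also minimize (11). We denote the minimum by $W(t)\ge0$.

**Lemma 3.** *There is $\varepsilon>0$ such that the following holds for large $N$. Let $\mathbf z$ be a plan with $W(t)\le\varepsilon N$, and cut it into consecutive windows. At least $N/(2\nu)$ of them are good. All good ones have the same price $\mu$, and*

$$|\mu|^2\le CW(t)/N,\qquad|\mu|\le\mu_0,\qquad\bar\lambda^T\sigma=0,\qquad d(\mu)\le-c|\mu|^2.$$

**Proof:** A window which is not good contributes at least $c_0\delta^2$ to $W(t)$. For small $\varepsilon$, this gives the count. Perturbing two good windows by $r$ and $-r$ preserves feasibility, so (7) and optimality force their prices to agree. Some good window costs at most $CW(t)/N$, which gives the first bound on $\mu$.

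Lowering the $j$-th component of the output sum in one window by a small $s>0$ is feasible, and changes (11) by at most $(\bar\lambda_j+\mu_j)s+Cs^2$. Hence $\bar\lambda+\mu\ge0$. If $\sigma_j>0$, the opposite change is feasible as well, and so $\bar\lambda_j+\mu_j=0$.

Choose $\varepsilon$ so small that $|\mu|\le\mu_0$ and that $|\mu_j|<\bar\lambda_j$ whenever $\bar\lambda_j>0$. Then $\bar\lambda^T\sigma=0$. Finally, (9) gives

$$d(\mu)\le\sum_i\theta_id_i(\mu)\le(\bar\lambda+\mu)^T\bar h-c|\mu|^2\le-c|\mu|^2.\qquad\square$$

Lemma 3 allows us to repair the budget after modifying a plan. Let a trajectory $\mathbf z'$ contain at least $N/(4\nu)$ of the good windows of $\mathbf z$, and let $|r|\le\delta N/(4\nu)$. Spread the correction $-r$ evenly over these windows. By (7), this gives a trajectory $\mathbf z''$ with the same length and end states as $\mathbf z'$, and

$$h[\mathbf z'']=h[\mathbf z']-r,\qquad L[\mathbf z'']\le L[\mathbf z']+\mu^Tr+C|r|^2/N. \tag{12}$$

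Suppose in addition that $\mathbf z'$ leads from $x(t)$ to $x_N'\in\mathbb X_f$ in $N$ steps, and that $r=h[\mathbf z']-h[\mathbf z]$. Then $\mathbf z''$ is feasible with slack $\sigma$. Optimality of $\mathbf z$ yields the *exchange inequality*

$$(L+\mu^Th)[\mathbf z]+F(x_N)\le(L+\mu^Th)[\mathbf z']+F(x'_N)+C|r|^2/N. \tag{13}$$

The last term is bounded if $O(\sqrt N)$ steps are modified. We therefore set $M:=\lceil\sqrt N\rceil$. An index $j$ of a plan is called an *anchor* if $j=N$ or $|z_j|_\Pi\le\delta$.

**Lemma 4.** *In the situation of Lemma 3, every index is within $2M$ of an anchor, problem (2) is feasible at time $t+1$, and*

$$W(t)\le C\sqrt N+CN|\mu|^2, \tag{14}$$

$$W(t+1)\le W(t)-L(z(t))+d(\mu)+C/\sqrt N. \tag{15}$$

**Proof:** Let $j\ge2M$ be an anchor, and choose $i$ with $d_i(\mu)=d(\mu)$. We replace the block of indices $[j-2M,j)$ by the following block of the same length. It goes to $x^i$ by Assumption 3, connects to $x^i_\mu$, rests at $z^i_\mu$, and connects back to $x^i$. If $j=N$, it then goes to $\mathbb X_f$. Otherwise it goes to the state $x^l$ nearest to $x_j$ and connects to $x_j$.

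Since $L_\mu(z^i_\mu)=0$, the sum of $L_\mu$ over the new block is at most $C$. Moreover, $|r|\le CM$. On both blocks, the sums of $L+\mu^Th$ and of $L_\mu$ differ by $2Md(\mu)+O(1)$. Hence (13) gives

$$\sum_{k=j-2M}^{j-1}L_\mu(z_k)\le C.$$

The first half of the block therefore contains $2\nu$ consecutive steps over which $L_\mu$ sums to at most $C/M$. We call them a *quiet stretch*. By Lemma 2, there is an $i'$ such that all its points are within $CM^{-1/2}$ of $z^{i'}_\mu$, and $d_{i'}(\mu)-d(\mu)\le C/M$. In particular, its first index is an anchor in $[j-2M,j-M)$.

Start with $j=N$ and repeat this argument until an anchor below $2M$ is reached. The plan is then covered by at most $N/M$ blocks and fewer than $2M$ further steps. This proves the statement on anchors and gives $L_\mu[\mathbf z]\le C\sqrt N$. Now (14) follows from (10) and $\bar\lambda^T\sigma=0$.

To prove (15), delete the first step of the plan. Replace the quiet stretch found for $j=N$ by $2\nu+1$ steps: a connecting window to $x^{i'}_\mu$, one step at $z^{i'}_\mu$, and a connecting window to the final state of the stretch. Here Lemma 1(a) is used with $\hat z=z^{i'}_\mu$. By (8), $L_\mu$ sums to at most $C/M$ over the new stretch.

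The two stretches have the same end states, and the new one is one step longer. So the replacement raises the sum of $L+\mu^Th$ by at most $d(\mu)+C/M$. It changes the sum of $h$ by a bounded vector $r$, which we remove by (12). The resulting trajectory has length $N$, starts at $x(t+1)$, ends at $x_N$, and has output sum $h[\mathbf z]-h(z(t))$. It is thus feasible at time $t+1$ with slack $\sigma$, and its value in (11) gives (15). □

### 3.3. Constraint satisfaction and average performance

**Theorem 1 (Near-optimality).** *Suppose that Assumptions 1–3 hold. For large $N$, all $x(0)\in\mathbb X_0$ and all $|b(0)|\le\sqrt N$, problem (2) is feasible at all times, and the closed loop satisfies*

$$Av[h(z)]\subseteq\mathbb Y,\qquad Av[\ell(z)]=\ell^*+Av[L(z)]\subseteq\big[\ell^*,\ \ell^*+C/\sqrt N\big]. \tag{16}$$

**Proof:** At time zero, take a trajectory of length $N$ which visits $x^1,\dots,x^q$ in turn, rests $\theta_iN+O(1)$ steps at each $z^i$, and ends in $\mathbb X_f$. Its sum of $L$ is bounded, and its output sum is $N\bar h+O(1)$. It contains at least $N/(2\nu)$ disjoint constant windows, whose price is zero. By (7), we can move the output sum to $N\bar h+b(0)$ at bounded cost. The slack is then $-N\bar h\ge0$, and $\bar\lambda^T\bar h=0$. Hence $W(0)\le C$.

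As long as $W(t)\le\varepsilon N$, combining (14) and (15) with $d(\mu)\le-c|\mu|^2$ gives

$$W(t+1)\le(1-c/N)W(t)-L(z(t))+C/\sqrt N. \tag{17}$$

By induction, (2) is feasible and $W(t)\le C\sqrt N\le\varepsilon N$ for all $t$. Summing (17) yields $\sum_{t<T}L(z(t))\le C+CT/\sqrt N$.

The plan $\mathbf z$ at time $T$ satisfies $b(T)\ge h[\mathbf z]$ and $\bar\lambda^Tb(T)=\bar\lambda^Th[\mathbf z]$. By (3), each component of $\sum_{t<T}h(z(t))$ is therefore at most $CN$, and $|\bar\lambda^T\sum_{t<T}h(z(t))|\le CN$. By (5), the sums of $\ell-\ell^*$ and of $L$ over $t<T$ differ by at most $CN$. Dividing by $T$ gives (16). □

**Remark 2.** By Theorem 1 and Remark 1, $\ell^*$ is the infimum of the average cost under the average constraints. No invariance of $\mathbb X_f$ was used. Thus the theorem covers a terminal equality constraint, a fixed terminal region, and $\mathbb X_f=\mathbb X$. It does not cover the shrinking terminal regions of [2, Section 3.2]. □

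## 4. Sharpness of the performance bound

Consider a plant with state $(m,\xi)$ and input $(a,\chi,v)$, where $m,a\in\{0,1\}$, $\xi,\chi\in[-1,2]$ and $|v|\le\bar v$. Here $m$ indicates whether the plant is on, $\xi$ is its temperature, and $v$ trims the production. Fix $\beta\in(0,1)$, let $\omega:=\chi-\beta\xi-(1-\beta)a$ denote auxiliary heating, and set

$$\begin{aligned}f&=(a,\chi),\qquad h=a+v-\vartheta,\\ \ell&=-a-v+v^2+\frac{\omega^2}{2(1-\beta)}+a(1-m)\Big(6-\frac{\xi^2}{2}\Big).\end{aligned} \tag{18}$$

The last term is a start-up cost, which is lower if the plant is still warm. We take $\mathbb X_f=\{0\}\times[-1,2]$ and $V_f=0$.

In both cases below, feasible steady-states have $a=0$, and $\ell_s=\bar v^2-\bar v$. The feedback $(a,\chi,v)=(0,\beta\xi,\bar v)$ satisfies the terminal conditions stated before (4).

**Theorem 2 (Short cycling).** *Consider (18) with $x(0)=(1,1)$, $b(0)=0$ and any choice of minimizers.*

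*(a) Let $\bar v=1/4$ and $\vartheta=1/2$. Then Assumptions 1–3 hold with $\ell^*=-1/2$. As $N\to\infty$, every element of $Av[\ell(z)]$ equals*

$$\ell^*+(1+o(1))\sqrt{\frac{3}{8N}}.$$

*(b) Let the input $v$ be absent ($\bar v=0$), and let $1/\vartheta\ge7$ be an integer. Then Assumptions 1–3 hold except for the controllability condition, with $\ell^*=-\vartheta$ and $\ell_s=0$. For every $N\ge7$, every $\bar\ell\in Av[\ell(z)]$ satisfies*

$$\frac{\ell_s-\bar\ell}{\ell_s-\ell^*}\le\frac{1}{12}\,\beta^{12(1/\vartheta-1)}.$$

**Proof:** We first verify the assumptions. Let $\Pi$ consist of the two points with $m=\xi=a=\chi\in\{0,1\}$ and $v=0$, with weights $1-\vartheta$ (off) and $\vartheta$ (on). Take $\bar\lambda=1$ and $S=2m+(\xi-m)^2/4$. By convexity,

$$(\beta e+\omega)^2\le\beta e^2+\omega^2/(1-\beta). \tag{19}$$

If $a=m$, then (19) with $e=\xi-m$ gives

$$L\ge v^2+\frac{\omega^2}{4(1-\beta)}+\frac{1-\beta}{4}(\xi-m)^2.$$

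If $a\ne m$, the bounds on $\xi$ and $\chi$ give $L\ge1$. This proves (5). Assumption 3 holds with $\tau=1$. The data are polynomial and $\Pi$ is interior. In case (a), the augmented linearization $\xi^+=\chi$, $y^+=y+v$ is controllable.

Next we determine the plans. Let $s:=b+N\vartheta$. The budget constraint reads $\sum_k(a_k+v_k)\le s$, and $s^+=s+\vartheta-a-v$. Once the number $j=\sum_ka_k\le N-1$ of on-steps is fixed, the optimization over $v$ decouples from that over $(a,\chi)$.

If $j=0$ or $m=1$, the heating and start-up costs can be made zero. This requires $\omega\equiv0$, with all on-steps placed first. Now let $m=0$ and $j\ge1$. Two starts cost at least $8$. By (19) with $e=\xi$, a single start at step $k$ costs at least $6-\beta^k\xi^2/2$, heating included. For $\xi\ne0$, the unique best choice is therefore to start at once with $\omega\equiv0$, at cost $6-\xi^2/2$.

It follows that the closed loop has $\omega=0$ and $\xi\in(0,1]$. It applies $a=1$ exactly when its plan has $j\ge1$.

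*Case (b).* The integer $j\le\min\{s,N-1\}$ minimizes $-j$ plus the start-up cost, if any, which lies in $[11/2,6)$. So a running plant stays on if and only if $s\ge1$, and an idle plant starts if and only if $s\ge6$.

Since $s$ is always a multiple of $\vartheta$, every start occurs at $s=6$. The plant then runs for six steps, reaching $s=6\vartheta<1$, and rests for $6/\vartheta-6$ steps. A cycle thus has length $6/\vartheta$ and total cost $-\xi^2/2$, where $\xi$ is the temperature at its start. From the second cycle on, $\xi\le\beta^{6/\vartheta-6}$. This proves (b).

*Case (a).* A choice of $j$ is feasible if $r:=s-j\ge-N/4$, and the optimal trim is then $v_k\equiv\min\{r/N,1/4\}$. Apart from the start-up cost, the objective equals $-s+\psi(s-j)$, where

$$\psi(r)=r^2/N\ \text{ for }|r|\le N/4,\qquad\psi(r)=r-3N/16\ \text{ for }r>N/4.$$

A running plant therefore chooses $j$ as a nonnegative integer nearest to $s$. Starting from $s(0)=N/2$, the value of $s$ falls by $1/2+O(1/N)$ per step, until the plant shuts down with $|s|\le1/2$.

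An idle plant stays off if $\psi(s)<6-\xi^2/2$, and it starts if $\psi(s)>6+1/(4N)$. While it stays off, $v=s/N$ and $s^+=s+1/2-s/N$. Each rest thus lasts at least $c\sqrt N$ steps, so that $\xi=o(1)$ at its end. Hence every start occurs at $s=(1+o(1))\sqrt{6N}$.

Each cycle therefore has length $(4+o(1))\sqrt{6N}$, and $v^2=O(1/N)$ throughout. The sum of $\ell-\ell^*+h$ over a cycle consists of one start-up cost and the terms $v^2$, so it equals $6+o(1)$. Since $s$ is bounded, $Av[h(z)]=\{0\}$. Dividing by the cycle length proves (a). □

**Remark 3.** In case (b), the fraction of the achievable gain which is realized tends to zero with $\vartheta$. So under the hypotheses of [2, Theorem 1] alone, no horizon guarantees a fixed fraction of this gain. Failure for long horizons is known for optimal periodic orbits [8], where it is caused by the phase of the orbit at the end of the horizon. The failure here is caused by the budget: without average constraints, Assumption 1 gives $\ell^*=\ell_s$, and (4) is already optimal. □

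**Remark 4.** In both cases, a plan which starts an idle plant can place its idle time before or after the production run. The warm start decides for the latter, so the long rest which is planned is never carried out. In case (a), the deciding margin is exponentially small in $\sqrt N$. The next section shows that the rate improves if such near-ties are excluded. □

## 5. Faster rates under a strict triangle inequality

For $j,l\in\{1,\dots,q\}$, let $D(j,l)$ be the infimum of $L[\mathbf z]$ over all trajectories from $x^j$ to $x^l$. Let $D(j,0)$ be the infimum of $L[\mathbf z]+F(x')$ over all trajectories from $x^j$ to some $x'\in\mathbb X_f$.

**Assumption 4.** (i) We have $q=p+1$, the vectors $h(z^i)$ are affinely independent, and all $\theta_i$ and $\bar\lambda_j$ are positive. (ii) There is $\gamma>0$ such that

$$D(j,l)+\gamma\le D(j,i)+D(i,l) \tag{20}$$

for all distinct $i,j\in\{1,\dots,q\}$ and all $l\in\{0,\dots,q\}\setminus\{i\}$.

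For $l=j$, condition (20) is automatic, since $D(j,j)=0$ and $D(j,i)\ge c_0\delta^2$.

**Theorem 3 (Performance without short cycling).** *Suppose that Assumptions 1–4 hold. For large $N$, all $x(0)\in\mathbb X_0$ and all $|b(0)|\le\sqrt N$,*

$$Av[\ell(z)]\subseteq\Big[\ell^*+\frac cN,\ \ell^*+C\,\frac{(\log N)^{p-1}}{N}\Big].$$

**Proof:** Throughout, the cost of a piece of trajectory means its sum of $L$, plus $F$ if it ends a prediction. By (16), it suffices to estimate $Av[L(z)]$.

*Step 1: $W$ is bounded.* Let $J$ be a large fixed integer. By Lemma 4, a plan can be cut at anchors into $J$ blocks with lengths between $N/(2J)$ and $2N/J$. Consider a block of cost $E$, and let $n_i$ be the number of its points whose nearest element of $\Pi$ is $z^i$.

By Assumption 3 and Lemma 1(a), the block can be replaced by one of the same length and bounded cost which rests $n_i+O(1)$ steps at each $z^i$. We have $|r|\le CN/J$, so (13) applies if $J$ is large. By (5), (6) and the Cauchy–Schwarz inequality, also $|r|^2\le C+CNE/J$. Hence

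$$E\le C+|\mu||r|+C|r|^2/N\le C+N|\mu|^2+CE/J,$$

with $C$ independent of $J$. Fixing $J$ large and summing over the blocks gives $W(t)\le C+CN|\mu|^2$.

By Assumption 4(i), $\bar h=0$ is interior to the simplex spanned by the $h(z^i)$. So (9) gives $d(\mu)\le-c|\mu|$. By (15), $W$ cannot increase while it exceeds a suitable constant, and it never increases by more than $C/\sqrt N$ in one step. With $W(0)\le C$, Lemma 3 and (15), we obtain for all times and all time intervals $I$

$$W(t)\le C,\qquad|\mu|\le\frac C{\sqrt N},\qquad\sum_{t\in I}L(z(t))\le C\Big(1+\frac{|I|}{\sqrt N}\Big). \tag{21}$$

Define the *workloads* $w_i(t)$ by

$$\sum_iw_i(t)=N,\qquad\sum_iw_i(t)h(z^i)=b(t).$$

Plans have zero slack by Lemma 3. Hence, by (5), (6) and (21), $w_i(t)$ is within $C\sqrt N$ of the number of points of the plan nearest to $z^i$. In particular, $-C\sqrt N\le w_i(t)\le2N$.

*Step 2: a plan serves the current steady-state first.* We claim that for every sufficiently small $\varrho>0$ there is a $K$ with the following property for large $N$. If

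$$|x(t)-x^i|\le\varrho\quad\text{and}\quad w_i(t)\ge K\sqrt N, \tag{22}$$

then the points $z_0,\dots,z_M$ of the plan are within $\delta$ of $z^i$.

Call an index $k$ a *visit* to $z^j$ if $|z_k-z^j|\le\varrho$. By (21), all but $C/\varrho^2$ indices are visits. For large $K$, the plan therefore contains $M+1$ consecutive indices which are visits to $z^i$. Extend them to a maximal interval $[k_1,k_2]$ which begins and ends with visits to $z^i$ and contains no visit to another steady-state.

Suppose first that there is a visit before $k_1$. The last one, $k_0$, is to some $z^j$ with $j\ne i$. Let $k_3$ be the first visit after $k_2$, which is to some $z^l$ with $l\ne i$. If there is none, let $k_3=N$ and $l=0$. Adding connecting windows shows that the pieces $[k_0,k_1)$ and $[k_2,k_3)$ together cost at least $D(j,i)+D(i,l)-C\varrho^2$. Remove these two pieces and form a new trajectory as follows:

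1. Connect from $x(t)$ to $x_{k_1}$ and follow $[k_1,k_2)$.
2. Connect back to $x(t)$ and follow $[0,k_0)$.
3. Connect to $x^j$ and follow a fixed trajectory which attains $D(j,l)$ up to $\gamma/2$.
4. If $l\ne0$, connect to $x_{k_3}$ and follow $[k_3,N)$.

By (20), this saves at least $\gamma/2-C\varrho^2$.

Suppose next that there is no visit before $k_1$, but that $|z_k-z^i|>\delta$ for some $k\le M$. Note that $k_2\ge M$. Consider the piece from the last visit before $k$, or from index $0$ if there is none, to the first visit after $k$. Its end states are within $\varrho$ of $x^i$, and it contains a point with $|z|_\Pi>\delta$. Replacing it by a connecting window saves at least $c_0\delta^2-C\varrho^2$.

For small fixed $\varrho$, the saving is at least some $\gamma'>0$ in both cases. The number of removed and added steps is bounded by some $A_0$ independent of $N$. The new trajectory has bounded cost, so it contains $A_0+2\nu$ consecutive steps of cost $O(1/N)$. Replace them by a connecting window, a rest at the nearby element of $\Pi$ and another connecting window, such that the total length becomes $N$. This costs $O(1/N)$.

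Now $r$ is bounded, and only boundedly many good windows have been lost. So (13) and (21) give $\gamma'=O(N^{-1/2})$, which is false for large $N$. This proves the claim.

*Step 3: the closed loop does the same.* Assume (22). Let $e:=|x(t)-x^i|^2$ and $E_k:=\sum_{j<k}L(z_j)$. For $2\nu\le k\le M$, replace the first $k$ steps of the plan by a connecting window, a rest at $z^i$ and a connecting window to $x_k$. The new piece costs at most $E':=C(e+L(z_k))$. By Step 2 and (6), $|r|^2\le Ck(E_k+E')$. Now (13), (21) and Young's inequality give, for some constant $C_1$,

$$E_k\le C_1\big(e+k/N+E_{k+1}-E_k\big).$$

Thus $G_k:=E_k-C_1(e+(k+C_1)/N)$ satisfies $G_{k+1}\ge(1+1/C_1)G_k$. Since $G_M\le C$, we have $G_k\le1/N$ for $k\le M/2$. Therefore

$$E_k\le C(e+k/N),\qquad2\nu\le k\le M/2. \tag{23}$$

For $|x-x^i|\le\delta$, let $U_i(x)$ be the infimum of the costs of trajectories from $x$ to $x^i$. By (5) and Lemma 1(a),

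$$c_0|x-x^i|^2\le U_i(x)\le C|x-x^i|^2.$$

Fix an integer $A\ge\nu$. Take a trajectory $\mathbf z'$ from $x(t)$ to $x^i$ of cost at most $U_i(x(t))+e/A$, and prolong it by resting at $z^i$. For small $\varrho$, its cost is below $c_0\delta^2$, so it stays within $\delta$ of $z^i$. By (23) with $k=2A$, some $j<A$ satisfies

$$L(z'_j)+L(z_{j+\nu})\le C(e/A+1/N).$$

Replace the first $j+\nu$ steps of the plan by $z'_0,\dots,z'_{j-1}$ and a connecting window. Here $|r|^2\le CA(e+A/N)$, so (13), (21) and Young's inequality yield

$$E_{j+\nu}\le U_i(x(t))+Ce/A+C_A/N,$$

where only $C_A$ depends on $A$. Following the plan to $x_{j+\nu}$ and then connecting to $x^i$ shows that

$$U_i(x(t+1))\le E_{j+\nu}-L(z(t))+C(e/A+1/N).$$

Since $L(z(t))\ge c_0e$, a large fixed $A$ gives

$$U_i(x(t+1))\le U_i(x(t))-\tfrac12L(z(t))+C/N. \tag{24}$$

We now fix $\varrho$ and $K$. The sets $\Omega_i:=\{x:|x-x^i|\le\delta,\ U_i(x)\le c_0\varrho^2\}$ are disjoint neighborhoods of the $x^i$, contained in the $\varrho$-balls around them. Say that $i$ is *cleared* at time $t$ if $w_i(t)<K\sqrt N$. Since $L(z(t))\ge cU_i(x(t))$, inequality (24) shows that after entering $\Omega_i$, the closed loop stays there until $i$ is cleared. If this takes $T$ steps, it costs at most $C+CT/N$.

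*Step 4: counting.* For $\mathcal S\subseteq\{1,\dots,q\}$, let $w_{\mathcal S}:=\sum_{i\in\mathcal S}w_i$. An *$\mathcal S$-interval* is a time interval during which $x(t)\notin\Omega_i$ for all $i\notin\mathcal S$.

Let $\mathcal S$ be a nonempty proper subset. By (3), a step with $h(z(t))=h(z^i)$ adds $\theta_j$ to each $w_j$ and subtracts one from $w_i$. At times when $x(t)$ lies in no $\Omega_i$, we have $|z(t)|_\Pi\ge c$. Hence, by (5) and (6), during an $\mathcal S$-interval

$$w_{\mathcal S}(t+1)-w_{\mathcal S}(t)\le-\sum_{j\notin\mathcal S}\theta_j+C|z(t)|_\Pi\le-c+CL(z(t)).$$

By (21), every $\mathcal S$-interval $[t,t+T)$ therefore satisfies

$$w_{\mathcal S}(t+T)\le w_{\mathcal S}(t)-cT+C. \tag{25}$$

Together with the bounds on the workloads, this has two consequences.

- Every $\mathcal S$-interval has length at most $CN$. In particular, each stay in some $\Omega_i$ up to the clearing of $i$ costs at most $C$.
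- Once $w_{\mathcal S}=O(\sqrt N)$, the rest of the $\mathcal S$-interval has length $O(\sqrt N)$. By (21), it costs at most $C$.

We show by induction on $k=|\mathcal S|\le p$ that every $\mathcal S$-interval costs at most $C(\log N)^{k-1}$.

Let $\mathcal S=\{i\}$. Each step before the first entry into $\Omega_i$ costs at least $c$, so by (21) there are at most $C$ such steps. The two consequences above bound the remaining cost.

For $k\ge2$, divide the interval into *rounds*. A round lasts until the state has been in every $\Omega_i$ with $i\in\mathcal S$, and then until the last of these indices is cleared. Its first part is an $\mathcal S'$-interval with $|\mathcal S'|=k-1$. So each round, including an incomplete last one, costs at most $C(\log N)^{k-2}$.

During a complete round $[t,t+T)$, every $i\in\mathcal S$ is cleared at some time. Since workloads change by at most $C$ per step,

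$$w_{\mathcal S}(t+T)\le C(\sqrt N+T). \tag{26}$$

Eliminating $T$ from (25) and (26) gives $w_{\mathcal S}(t+T)\le\alpha w_{\mathcal S}(t)+C\sqrt N$ with a constant $\alpha\in(0,1)$. After $C\log N$ rounds, $w_{\mathcal S}=O(\sqrt N)$, and the rest of the interval costs at most $C$. This completes the induction.

Finally, divide the whole time axis into rounds for $\mathcal S=\{1,\dots,q\}$. Each has length at most $CN$ and costs at most $C(\log N)^{p-1}$. Since now $w_{\mathcal S}=N$, (26) shows that its length is at least $cN$. It passes between different sets $\Omega_i$, so it costs at least $c_0\delta^2$. Both bounds of the theorem follow. □

**Corollary 1.** *Let $p=1$, let Assumptions 1–3 and 4(i) hold, and let $S$ be continuous. Choose $\mathbb X_f=\mathbb X$ and $V_f=-S$. Then, for large $N$ and initial conditions as in Theorem 3, $Av[\ell(z)]\subseteq[\ell^*+c/N,\ \ell^*+C/N]$.*

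**Proof:** We have $F=0$, so $D(j,0)=0$. Since $q=2$, only $l\in\{0,j\}$ occurs in (20), which therefore holds with $\gamma=c_0\delta^2$. □

Terminal penalties derived from the storage function are known from the stabilization of a single steady-state [14]. For the plant of Theorem 2(a), Corollary 1 shows that changing only the terminal conditions improves the order of the loss from $N^{-1/2}$ to $N^{-1}$.

## 6. Conclusions

In this paper, we studied economic MPC with average constraints when optimal operation shares time between finitely many steady-states. Under dissipativity, regularity and reachability assumptions, the scheme with a fixed terminal region is optimal up to $O(N^{-1/2})$, and this exponent is sharp. The controllability condition on the accumulated output cannot be dropped. In the nondegenerate case, a strict triangle inequality for the transition costs gives the rate $1/N$ for one constraint, and the same rate up to a factor $(\log N)^{p-1}$ for $p$ constraints. We have not shown that this logarithmic factor is necessary.
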